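# Gradient Descent at the Edge of Stability Is Dynamically Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Above a critical step-size, gradient descent on a linear network almost never converges to a minimum. It has remained open when the iterates nevertheless stay bounded and what their attractors look like. We show that neither question has a simple answer, already for a linear network with one hidden neuron, the squared loss, and step-sizes arbitrarily close to the critical one. First, every smooth flow on a closed manifold occurs on an attracting invariant manifold of gradient descent for a suitable dataset, up to an arbitrarily small $C^1$ error and a torus of phases. The sharpness stays close to $2/\eta$ on this attractor, which persists under perturbations of the data and the step-size. Second, it is PSPACE-hard to decide whether gradient descent on such a network stays bounded or diverges. Both results extend to ReLU networks, and the first extends to activations such as tanh and GELU.

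## 1 Introduction

Gradient descent on a loss $L$ with a fixed step-size $\eta$ iterates the map
$$G(\theta)=\theta-\eta\nabla L(\theta).$$
A minimum is unstable when its *sharpness*, the largest eigenvalue of the Hessian $H_L$, exceeds $2/\eta$. For linear networks, Crăciun and Ghoshdastidar [1] proved that beyond a critical step-size only a null set of initializations converges to the set $M$ of global minima. We take the critical step-size to be
$$\eta_E=2\big/\inf_{M}\lambda_{\max}(H_L).$$

Failing to converge is not the same as diverging. Training often continues at the *edge of stability*, with oscillating iterates and sharpness near $2/\eta$ [2, 3]. This leads to the problem with which [1] closes:

**When $\eta>\eta_E$, does gradient descent stay in a compact forward-invariant set, and what dynamics can its attractors carry?**

The available theorems suggest a simple picture. Just beyond $\eta_E$ the iterates settle on an orbit of period two [4, 5, 6], and at larger step-sizes one-dimensional models double their period and become chaotic [7, 8]. One might hope to prove this picture for all datasets, at least for linear networks.

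This is not possible. **With one hidden neuron and $\eta/\eta_E$ arbitrarily close to $1$, the attractors of gradient descent realize every smooth flow, and deciding whether the iterates stay bounded is PSPACE-hard.**

### 1.1 Technical Contributions

1. We derive a cubic normal form for $G^2$ near an orbit of period two (Proposition 5). Its linear part is set by the input covariance and, unlike the Jacobian of $G$, need not be symmetric.
2. We show that this normal form approximates every Lotka–Volterra system (Proposition 6), and that these systems realize every flow on an attracting manifold (Proposition 7).
3. We deduce that gradient descent realizes every flow at the edge of stability (Theorem 8). In particular, bounded chaos with any number of expanding directions occurs on open sets of data, step-sizes and initializations (Corollary 9).
4. We prove that predicting divergence is PSPACE-hard (Theorem 10), and we extend the results to non-linear activations (Theorem 11).

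**Example 1 (The clock).** Our datasets add features to the loss $\frac12(1-uv)^2$, for which $\eta_E=1$. After multiplying $u$ and $v$ by $\sqrt\eta$, gradient descent reads
$$u'=(1-v^2)u+\eta v,\qquad v'=(1-u^2)v+\eta u .$$
Fix $\eta\in(1,1.02]$ for the whole paper. Put $m=1+\eta$ and define $\rho_1<1<\rho_2$ by
$$\rho_1\rho_2=1,\qquad \rho_1+\rho_2=m .$$
The points $\sqrt{\rho_t}\,(1,1)$, $t=1,2$, form an orbit of period two (cf. [4]). The Jacobian there has eigenvalue $m-3\rho_t$ along $(1,1)$ and $1-\eta+\rho_t$ along $(1,-1)$. The multipliers over two steps are $9-2m^2$ and $3-2\eta$, both in $(0,1)$. We call this attracting orbit the *clock*.

## 2 Related Work

We review the landscape of linear networks, then large step-sizes, and finally the methods from dynamical systems that we borrow.

### 2.1 The Loss Landscape

Every local minimum of a linear network with squared loss is global [9, 10]. With one hidden neuron, the optimum is given by a leading pair of singular vectors. The behavior described here is therefore caused by the step-size, on a problem that is easy to solve.

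### 2.2 Optimization with Large Step-Sizes

The closest positive results are due to MacDonald et al. [5] and MacDonald and Vidal [6]. Under hypotheses that include a simple top eigenvalue, they prove local convergence to period-two orbits slightly beyond the threshold. They fix the loss and then take $\eta$ close to the threshold, whereas our data depend on $\eta$.

Chaos has been proved for multiscale objectives [11] and for models that reduce to a cubic interval map [7]. Liang and Montúfar [12] prove it on the boundary of the convergence region of scalar factorization. Cohen et al. [13] report complex, often chaotic oscillations when several eigenvalues are at the edge of stability. We know of no earlier result that realizes arbitrary flows on attractors of gradient descent for a linear network.

Chatziafratis, Roughgarden and Wang [14] prove PSPACE-hardness for *online* gradient descent, where the ordered stream of examples drives the computation. Welper [15] simulates Turing machines with specially built networks. Here the algorithm is full-batch and the loss is that of rank-one linear regression.

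### 2.3 Universality in Dynamical Systems

Our strategy follows the realization of vector fields on invariant manifolds, introduced by Poláčik [16]. Lotka–Volterra and replicator systems are known to reproduce very general dynamics [17, 18, 19]. We need a normally attracting version of this fact, which we prove. The hardness proof uses the monomial embedding of Brenig and Goriely [17] and Branicky's two-phase simulation of iterated maps [20], with error correction as in [21].

## 3 Preliminaries

### 3.1 Attractors and Realization of Flows

**Definition 1 (Normal attraction).** A compact $C^1$ submanifold $\Lambda$ without boundary is *normally attracting* for a $C^1$ map $F$ if $F$ restricts to a diffeomorphism of $\Lambda$ and there are $0<\lambda<\lambda'<1$ such that:

- the map induced by $DF^j$ on the normal bundle has norm $O(\lambda^j)$;
- $\|(DF^j|_{T\Lambda})^{-1}\|=O(\lambda'^{-j})$.

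For a flow, we ask that $\Lambda$ be invariant and normally attracting for the time-one map.

**Proposition 1 (Persistence [22, 23]; for non-invertible maps [24]).** *A normally attracting manifold $\Lambda$ of $F$ has arbitrarily small compact neighborhoods $\mathcal U$ with the following property. Every $\tilde F$ sufficiently $C^1$-close to $F$ maps $\mathcal U$ into its interior, and $\bigcap_j\tilde F^j(\mathcal U)$ is a normally attracting manifold of $\tilde F$. This manifold is the image of an embedding of $\Lambda$ that tends to the inclusion in $C^1$ as $\tilde F\to F$.*

Let $\mathcal N$ be a closed smooth manifold embedded in a Euclidean space, $f$ a smooth vector field on it, and $\varphi$ the time-one map of $f$.

**Definition 2 (Realization).** A map or flow $F$ *realizes $(\mathcal N,f)$ to precision $\varepsilon$* if it has a normally attracting manifold $\Lambda$ with the following property. For some flat torus $\mathbb T$, some $C^1$ diffeomorphism $h:\mathcal N\times\mathbb T\to\Lambda$ and some time $t_*>0$, the map $\Psi=h^{-1}\circ F^{t_*}\circ h$ satisfies
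$$|\pi\circ\Psi-\varphi\circ\pi|<\varepsilon,\qquad \|D\Psi-D\varphi\oplus I\|<\varepsilon .$$
Here $\pi$ is the projection to $\mathcal N$, and tangent spaces of $\mathbb T$ are identified by translation.

By Proposition 1, realization survives $C^1$-small perturbations. It also survives the following singular perturbations.

**Lemma 2 (Slow–fast limits).** *Let $\Omega$ be an antisymmetric matrix with $e^{2\pi\Omega}=I$. Let $g$ be a vector field analytic near a closed ball $B$ centered at $0$, and put*
$$\bar g(w)=\frac1{2\pi}\int_0^{2\pi}e^{-t\Omega}g(e^{t\Omega}w)\,dt .$$
*Suppose $\bar g$ realizes $(\mathcal N,f)$ to precision $\varepsilon$ on a manifold $\Lambda\subset\operatorname{int}B$. Consider analytic flows whose solutions satisfy, uniformly as $\tau\to0$,*
$$\dot w=\Omega w+\tau\big(g(w)+O(|n|)+o(1)\big),\qquad |n(t)|\le e^{-ct}|n(0)|+o(1),$$
*with $c>0$, for as long as $(w,n)$ stays in a fixed complex neighborhood of $B\times\{0\}$.*

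*Then, along a sequence $\tau\to0$, these flows realize $(\mathcal N,f)$ to precision $\varepsilon$, on manifolds tending to $\Lambda\times\{0\}$. The same holds for maps, with $\Omega=0$ and $\dot w$ replaced by the increment of $w$.*

*Proof.* Put $\tilde w(t)=e^{-t\Omega/\tau}w(t/\tau)$. The function $e^{-t\Omega}g(e^{t\Omega}w)-\bar g(w)$ has a periodic primitive in $t$. Integration by parts therefore gives
$$\tilde w(t)=\tilde w(0)+\int_0^t\bar g(\tilde w)+o(1)$$
on bounded time intervals.

Choose $\tau$ with $t_*/\tau\in2\pi\mathbb Z$. For maps, use $\lceil t_*/\tau\rceil$ steps. By Gronwall's inequality, the time-$t_*/\tau$ maps $F_\tau$ converge to $(w,n)\mapsto(\bar\varphi^{t_*}(w),0)$, where $\bar\varphi$ is the flow of $\bar g$. The convergence is uniform on a complex neighborhood of $\Lambda\times\{0\}$, so Cauchy's estimates give convergence in $C^1$. The manifold $\Lambda\times\{0\}$ is normally attracting for the limit. Proposition 1 gives manifolds $\Lambda_\tau$ that satisfy the inequalities of Definition 2.

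It remains to check invariance at all times. The image of $\Lambda_\tau$ after a short time, or after one step of the map, lies in $\mathcal U$ and is invariant under $F_\tau$. It is therefore contained in $\bigcap_jF_\tau^j(\mathcal U)=\Lambda_\tau$. ∎

### 3.2 Linear Networks with One Hidden Neuron

Let $\theta=(u,v)\in\mathbb R^d\times\mathbb R^d$. For inputs and labels $X,Y\in\mathbb R^{d\times d}$, with $X$ invertible, let
$$L(u,v)=\tfrac12\|uv^TX-Y\|_F^2 .$$
Put $\Sigma=XX^T$ and $C=\eta YX^T$. Every pair with $\Sigma\succ0$ arises in this way, from $X=\Sigma^{1/2}$. After multiplying $\theta$ by $\sqrt\eta$, gradient descent becomes
$$G(\theta)=T(a,b)\,\theta,\qquad T(a,b)=\begin{pmatrix}(1-b)I&C\\ C^T&I-a\Sigma\end{pmatrix},\qquad a=|u|^2,\quad b=v^T\Sigma v. \tag{1}$$
This is gradient descent with step-size $1$ on $\frac12ab-u^TCv$, whose Hessian is $\eta H_L$. We use these coordinates from now on.

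We call the pair $(u_j,v_j)$ a *feature*. When $\Sigma$ and $C$ are diagonal, features interact only through $a$ and $b$. The clock is a feature with $(\Sigma_{00},C_{00})=(1,\eta)$.

**Lemma 3 (Sharpness of the minima).** *With $\kappa=\|C\Sigma^{-1/2}\|^2>0$,*
$$2\eta/\eta_E=\min_{a,b>0,\ ab=\kappa}\lambda_{\max}\big(I-T(a,b)\big).$$

*Proof.* The minimum of $\frac12ab-u^TCv$ is $-\kappa/2$. At a critical point, $Cv=bu$ and $C^Tu=a\Sigma v$, so the value there is $-ab/2$. Hence $ab=\kappa$ on $M$, and rescaling $(u,v)$ attains every such pair.

The diagonal blocks of the Hessian are $bI$ and $a\Sigma$. Its off-diagonal block is
$$2uv^T\Sigma-C=-(I-2uu^T/a)\,C .$$
Since $I-2uu^T/a$ is a reflection, the Hessian is orthogonally conjugate to $I-T(a,b)$. ∎

## 4 Main Results: Linear Networks

We add many features to the clock, each tuned so that it neither grows nor decays. Weak correlations between their inputs then determine the long-term dynamics.

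### 4.1 Neutral features and a normal form

A small feature with $(\Sigma_{jj},C_{jj})=(s,c)$, driven by the clock, is multiplied every two steps by $T_2T_1$, where
$$T_t=\begin{pmatrix}1-\rho_t&c\\ c&1-s\rho_t\end{pmatrix}.$$

**Lemma 4 (Two types of neutral feature).** *Call $(s,c)=(1,1)$ type $-$. For all small $s>0$ there is also a type $+$, with*
$$c^2=\kappa_0s+O(s^2),\qquad \kappa_0=\frac{\eta m}{3-\eta},$$
*such that the following hold for both types.*

1. *The matrix $T_2T_1$ has one eigenvalue $1$ and one in $(-1,1)$.*
2. *There are vectors $z_t^\pm=(u_t^\pm,v_t^\pm)$ with $T_1z_1^\pm=z_2^\pm$, $T_2z_2^\pm=z_1^\pm$ and $z_1^\pm\cdot z_2^\pm=\pm1$.*
3. *The numbers $g_{ij}=\rho_1v_1^iv_1^j+\rho_2v_2^iv_2^j$, for $i,j\in\{+,-\}$, are non-zero.*

*Proof.* For type $-$, the matrix $T_t$ has eigenvalue $-\rho_t$ along $(1,-1)$ and $2-\rho_t$ along $(1,1)$. The products are $1$ and $3-2\eta$. Take
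$$z_1^-=\sqrt{\rho_2/2}\,(1,-1),\qquad z_2^-=-\sqrt{\rho_1/2}\,(1,-1).$$
This gives $g_{--}=1$.

At $(s,c)=(0,0)$ the eigenvalues of $T_2T_1$ are $1$ and $1-\eta$, and $z_1=z_2=(0,1)$. The determinant of $I-T_2T_1$ is a polynomial in $(s,c^2)$ with linear part $\eta ms-(3-\eta)c^2$. The implicit function theorem gives type $+$. As $s\to0$, we have $g_{++}\to m$ and $g_{+-}\to(\sqrt{\rho_2}-\sqrt{\rho_1})/\sqrt2\ne0$. ∎

Take the clock and any number of features of each type. At even times, split each added feature along the two eigenvectors of $T_2T_1$. Let $\xi=(y,x)$ collect the coefficients of $z_1^+$ and $z_1^-$, respectively. Let $n$ collect the contracting coefficients, and put $z=(\xi,n)$.

Define $\mathbb J(y,x)=(y,-x)$. Call a matrix $A$ *admissible* if $\mathbb JA$ is symmetric. Given such an $A$ and a small $\delta>0$, perturb the covariance of the added features by
$$\Sigma_{jl}\ \longmapsto\ \Sigma_{jl}-\delta\,(\mathbb JA)_{jl}/g_{jl}, \tag{2}$$
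where $g_{jl}$ is determined by the types of $j$ and $l$. The matrix $C$ stays diagonal. A double prime denotes the value after two steps.

**Proposition 5 (Normal form).** *There is a polynomial coordinate $\zeta\in\mathbb R^2$ for the clock feature such that, with $\varrho=\delta\|A\|+|\zeta|+|z|^2$ small,*
$$\begin{aligned}\xi''&=\xi+\delta A\xi+\mathcal C(\xi)+O(|\zeta||z|+\varrho|n|+\varrho^2|z|),\\ \zeta''&=S_0\zeta+O(\varrho^2+|z||n|),\\ n''&=Sn+O(\varrho|z|).\end{aligned} \tag{3}$$
*Here $\|S_0\|,\|S\|<1$ and*
$$\mathcal C(y,x)=\big((c_{11}|y|^2+c_{12}|x|^2)\,y,\ (c_{21}|y|^2+c_{22}|x|^2)\,x\big).$$
*All constants depend only on $\eta$ and $s$. Moreover $c_{22}=m^2/2$, and $c_{11},c_{12},c_{21}\to0$ as $s\to0$.*

*Proof.* Let $\zeta_0$ be the displacement of the clock feature from $\sqrt{\rho_1}(1,1)$. At each of the two steps, the added features contribute to $a$ and $b$ a linear combination of $|y|^2$ and $|x|^2$, up to $O(|z||n|+\varrho|z|^2)$. Hence, for some fixed vectors $q_\pm$,
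$$\zeta_0''=S_0\zeta_0+q_+|y|^2+q_-|x|^2+O(\varrho^2+|z||n|),$$
where $S_0$ is the two-step Jacobian from Example 1. Set
$$\zeta=\zeta_0-(I-S_0)^{-1}\big(q_+|y|^2+q_-|x|^2\big).$$
Since $|y|^2$ and $|x|^2$ change by $O(\varrho|z|^2)$ in two steps, the second line of (3) follows.

The four deviations $a_t-\rho_t$ and $b_t-\rho_t$ are linear in $(\zeta,|y|^2,|x|^2)$, up to $O(\varrho^2+|z||n|)$. Expand $T(a_2,b_2)T(a_1,b_1)$ to first order in these deviations and in $\delta A$. The remainder is $O(\varrho^2)$ in operator norm. The deviations act on each feature separately, and identically on features of the same type. This produces $\mathcal C$.

Because $T_1$ and $T_2$ are symmetric, the left eigenvector dual to $z_1^\pm$ is $\pm z_2^\pm$. A change $\Delta\Sigma$ of the covariance therefore adds $-\mathbb J_{jj}\sum_l\Delta\Sigma_{jl}\,g_{jl}\,\xi_l$ to $\xi_j''$. By (2), this equals $\delta(A\xi)_j$. This proves (3).

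At $(s,c)=(0,0)$, the vector $(0,1)$ neither contributes to $a,b$ nor is affected by them. By continuity, $c_{11},c_{12},c_{21}\to0$.

To compute $c_{22}$, take $A=0$ and a single feature of type $-$. Let $\Pi$ be the invariant plane on which the clock feature is a multiple of $(1,1)$ and the other feature is a multiple of $(1,-1)$. Let $U$ and $V$ be the squares of their first coordinates. Then $a=b=\rho:=U+V$, and
$$U'=U(m-\rho)^2,\qquad V'=V\rho^2,\qquad \rho'=\rho(m-\rho)^2+m(2\rho-m)V. \tag{4}$$
Put $\Delta=\rho_2-\rho_1$. To first order in $(\beta,V)$,
$$\rho_1+\beta\mapsto\rho_2+(\rho_2^2-2)\beta-m\Delta V,\qquad \rho_2+\beta\mapsto\rho_1+(\rho_1^2-2)\beta+m\Delta V .$$
Since $\Delta^2=\rho_1^2+\rho_2^2-2$, the two lines
$$\rho=\rho_1+mV/\Delta,\qquad \rho=\rho_2-mV/\Delta \tag{5}$$
are exchanged to first order. The first is therefore $\{\zeta=0\}$ to first order. On it, two steps multiply $x$ by $\rho\rho'=1+m^2\rho_1V+O(V^2)$. As $V=\rho_2x^2/2$, we get $c_{22}=m^2/2$. ∎

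From now on, $s$ is a fixed small rational number such that
$$\alpha:=c_{21}+c_{22}-c_{11}-c_{12}>0,\qquad c_{21}+c_{22}>0,\qquad \eta^2<c^2/s<\eta^2+(\eta-1)^2. \tag{6}$$
The last condition can be met because $\kappa_0-\eta^2=\eta(\eta-1)^2/(3-\eta)$.

Write $\xi=\sqrt\delta\,\hat\xi$ and $(\zeta,n)=\delta\hat n$. On bounded sets, (3) becomes
$$\hat\xi''=\hat\xi+\delta\big(A\hat\xi+\mathcal C(\hat\xi)+O(|\hat n|+\sqrt\delta)\big),\qquad \hat n''=(S_0\oplus S)\hat n+O(\sqrt\delta). \tag{7}$$
These are Taylor estimates for polynomials, so they also hold for complex arguments. By Lemma 2, $G^2$ realizes whatever is realized by
$$\dot{\hat\xi}=A\hat\xi+\mathcal C(\hat\xi),\qquad A\text{ admissible}. \tag{8}$$

### 4.2 The normal form approximates every Lotka–Volterra system

The cubic part of (8) is fixed, and only $A$ can be chosen. We use $A$ to select a subspace on which $|x|^2$ becomes a quadratic form of our choice. We then rotate this subspace at non-resonant frequencies. The target is an arbitrary Lotka–Volterra system
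$$\dot I_j=I_j\Big(r_j+\sum_lM_{jl}I_l\Big),\qquad I\in(0,\infty)^k. \tag{9}$$

Identify $\mathbb R^{2k}$ with $\mathbb C^k$. Let $J$ be complex conjugation and let $(\Omega w)_j=\mathrm i\,4^jw_j$. Let $P$ be a positive definite real $2k\times2k$ matrix, and write $P(w)=w^TPw$. Take $2k$ features of each type. For large $K$, define
$$\iota w=\big((KP+J)^{1/2}w,\ (KP)^{1/2}w\big),\qquad \iota^+=J\iota^T\mathbb J .$$
Then $\iota^T\mathbb J\iota=J$, so $\iota^+\iota=I$. Put
$$A=\iota A_0\iota^+-(I-\iota\iota^+),\qquad (A_0w)_j=(\Omega w)_j+\tfrac12\tau r_jw_j. \tag{10}$$
The matrix $A_0J$ is symmetric, so $A$ is admissible.

**Proposition 6.** *Let $r$, $(M_{jl})$ and weights $\lambda_1,\dots,\lambda_k>0$ be given. There is a matrix $P\succ0$ with the following properties.*

1. *The average of $P(e^{t\Omega}w)$ over $t$ is $Q\sum_j\lambda_j|w_j|^2$, for some $Q>0$.*
2. *In the coordinates $\hat\xi=\sqrt\tau K^{-1}(\iota w+\tilde n)$, with $\iota^+\tilde n=0$, equation (8) reads*
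$$\dot w=\Omega w+\tau\big(g(w)+O(|\tilde n|)\big),\qquad \dot{\tilde n}=-\tilde n+O(\tau), \tag{11}$$
*where the average of $g$ is*
$$\bar g_j(w)=w_j\Big(\tfrac12r_j+\sum_lm_{jl}|w_l|^2\Big),\qquad 2\operatorname{Re}m_{jl}=M_{jl}+O(1/K).$$

*Consequently, if (9) realizes $(\mathcal N,f)$ to precision $\varepsilon$, then so does (8) for some admissible $A$.*

*Proof.* At $(y,x)=\iota w$ we have
$$|x|^2=KP(w),\qquad |y|^2=KP(w)+w^TJw,\qquad \iota^+(0,x)=-KJPw,\qquad \iota^+(y,0)=w+KJPw .$$
Hence (11) holds, and the cubic part of $g$ is
$$K^{-2}\iota^+\mathcal C(\iota w)=-\alpha P(w)\,JPw+O(|w|^3/K).$$

A sum of three powers of $4$ is never a power of $4$, and a sum of two powers of $4$ determines its terms. So the only cubic monomials that survive averaging in the $j$-th component are $w_j|w_l|^2$.

Write
$$P(w)=\sum_{j,l}q_{jl}w_j\bar w_l+\operatorname{Re}\sum_{j,l}p_{jl}w_jw_l,$$
with $q$ Hermitian and $p$ complex symmetric. Then $(JPw)_j=\sum_l(q_{jl}\bar w_l+p_{jl}w_l)$. The coefficient of $w_j|w_l|^2$ in $P(w)(JPw)_j$ is
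$$\tfrac32p_{jj}q_{jj}\quad(l=j),\qquad 2p_{jl}q_{jl}+p_{jj}q_{ll}\quad(l\ne j).$$
We need its real part to equal $M'_{jl}:=-M_{jl}/(2\alpha)$. Take
$$q_{jj}=Q\lambda_j,\qquad p_{jj}=\frac{2M'_{jj}}{3Q\lambda_j},\qquad q_{jl}=\frac{1+\mathrm i}2\quad(j<l).$$
For $j<l$, the remaining conditions are
$$\operatorname{Re}p_{jl}-\operatorname{Im}p_{jl}=M'_{jl}-p_{jj}q_{ll},\qquad \operatorname{Re}p_{jl}+\operatorname{Im}p_{jl}=M'_{lj}-p_{ll}q_{jj}.$$
They determine $p_{jl}$, independently of $Q$. For large $Q$, the form $P$ is positive definite. This proves 1 and 2.

Under $\bar g$, the variables $I_j=|w_j|^2$ obey an $O(1/K)$ perturbation of (9). For large $K$, this perturbation still realizes $(\mathcal N,f)$, on some manifold $\Lambda$. The arguments of the $w_j$ rotate at speeds depending only on $I$.

The derivative of the flow along $\Lambda\times(S^1)^k$ is therefore block triangular, with the identity as its new diagonal block. Its inverse is still $O(\lambda'^{-j})$ because $\lambda'<1$, so this manifold is normally attracting. Giving $(S^1)^k$ a sufficiently small flat metric makes the off-diagonal block at time $t_*$ as small as we like. Thus $\bar g$ realizes $(\mathcal N,f)$ to precision $\varepsilon$, and Lemma 2 applies to (11). ∎

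### 4.3 Lotka–Volterra systems realize every flow

**Proposition 7.** *For every $(\mathcal N,f)$ and every $\varepsilon>0$, some system (9) realizes $(\mathcal N,f)$ to precision $\varepsilon$.*

*Proof.* Place $\mathcal N$ in the hyperplane $\{p_1=1\}$ of some $\mathbb R^N$. The set
$$\Lambda=\{e^{\mathrm i\phi}p:\ p\in\mathcal N,\ \phi\in\mathbb R\}\subset\mathbb C^N=\mathbb R^{2N}$$
is a copy of $\mathcal N\times S^1$. It carries the field $\hat f(e^{\mathrm i\phi}p)=e^{\mathrm i\phi}f(p)$. Let $\operatorname{pr}$ be the nearest-point projection onto $\Lambda$, and set
$$g_0(p)=\hat f(\operatorname{pr}p)-R\,(p-\operatorname{pr}p).$$
This field contracts the normal bundle at rate $R$. For large $R$ it realizes $(\mathcal N,f)$ with no error. It commutes with the rotations $e^{t\Omega}$, where $\Omega$ now denotes multiplication by $\mathrm i$.

Let $B$ be a closed ball centered at $0$ that contains $\Lambda$ in its interior. Consider the finite sums
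$$g(p)=\sum_jb_j\log\ell_j(p),\qquad b_j\in\mathbb R^{2N},\quad \ell_j\text{ affine and positive on }B .$$
They are dense in $C^1(B,\mathbb R^{2N})$. Indeed, differentiating $\log(1+t\,e\cdot p)$ in $t$ at $t=0$ shows that their closure contains all powers of linear forms, hence all polynomial fields. Choose $g$ so close to $g_0$ near $\Lambda$ that its average $\bar g$ realizes $(\mathcal N,f)$ to precision $\varepsilon$.

Introduce species $U_1,\dots,U_{2N}$, and one species $V_j$ for each term of $g$. With $\hat p_i=(U_i-1)/\tau^2$, let
$$\frac{\dot V_j}{V_j}=\frac{\ell_j(\hat p)-V_j}{\tau},\qquad \frac{\dot U_i}{U_i}=\tau^2\Big(\Omega\hat p-\sum_j\Omega b_j\big(\ell_j(\hat p)-V_j\big)\Big)_i .$$
The right-hand sides are affine in $(U,V)$, so this system has the form (9). Change coordinates to
$$p=\tau^{-2}\log U+\tau\sum_j\Omega b_j\log V_j,\qquad n_j=\log\frac{V_j}{\ell_j(p)} .$$
Then $\dot p=\Omega\hat p$ and $\hat p=p-\tau\sum_j\Omega b_j\log V_j+O(\tau^2)$. Using $\Omega^2=-I$, we obtain
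$$\dot p=\Omega p+\tau\big(g(p)+O(|n|+\tau)\big),\qquad \dot n_j=\tau^{-1}\ell_j(p)(1-e^{n_j})+O(1).$$
On a small complex neighborhood of $B$, the real part of each $\ell_j$ has a positive lower bound. Hence $|n(t)|\le e^{-ct/\tau}|n(0)|+O(\tau)$ for small $n(0)$, and Lemma 2 applies. ∎

### 4.4 Attractors of gradient descent

**Theorem 8 (Universality at the edge of stability).** *Let $\eta\in(1,1.02]$, let $f$ be a smooth vector field on a closed manifold $\mathcal N$, and let $\varepsilon>0$. There are $d$ and a dataset $X,Y\in\mathbb R^{d\times d}$, with $X$ invertible, such that gradient descent with step-size $\eta$ on $\frac12\|uv^TX-Y\|_F^2$ has the following properties.*

1. *$G^2$ realizes $(\mathcal N,f)$ to precision $\varepsilon$ on a normally attracting manifold $\Lambda\cong\mathcal N\times\mathbb T$.*
2. *The set $\Lambda\cup G(\Lambda)$ attracts a compact forward-invariant set with non-empty interior.*
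3. *The critical step-size satisfies $1-(\eta-1)^2<\eta_E<1$.*
4. *On $\Lambda\cup G(\Lambda)$, we have $|\eta\lambda_{\max}(H_L)-2|<4\sqrt{\eta-1}$.*

*All four properties persist under small perturbations of $(X,Y,\eta)$.*

*Proof.* By Propositions 7 and 6, equation (8) realizes $(\mathcal N,f)$ for some admissible $A$. Use the dataset (2) and apply Lemma 2 to (7). This gives property 1 for arbitrarily small $\delta$, with $\Lambda$ tending to a point of the clock orbit. For property 2, take $\mathcal U\cup G(\mathcal U)$, with $\mathcal U$ from Proposition 1.

By continuity, it suffices to check properties 3 and 4 at $\delta=0$. In Lemma 3 we then have $\kappa=c^2/s$, by (6). The clock block of $I-T(a,b)$ has an eigenvalue at least $\frac{a+b}2+\eta\ge\sqrt\kappa+\eta$. At $a=b=\sqrt\kappa$, no block has a larger eigenvalue than $\sqrt\kappa+\eta$. Thus $\eta_E=2\eta/(\sqrt\kappa+\eta)$, and (6) gives property 3.

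On the clock orbit the Hessian is block diagonal, and
$$\eta\lambda_{\max}(H_L)=\max(3\rho_t-\eta,\ \rho_t+1).$$
Since $|\rho_t-1|\le1.1\sqrt{\eta-1}$, property 4 follows. Persistence is a consequence of Proposition 1. ∎

Taking $\mathcal N$ disconnected gives any finite number of coexisting attractors. Taking $f$ hyperbolic gives chaos that survives all small perturbations.

**Corollary 9 (Robust chaos).** *For every $k\ge1$ there are $d$ and a non-empty open set of $(X,Y,\eta,\theta_0)$ on which the orbit of $\theta_0$ is bounded and the $k$ largest singular values of $DG^j(\theta_0)$ grow exponentially in $j$. This set can be chosen with $\eta/\eta_E$ arbitrarily close to $1$.*

*Proof.* Let $f$ be an Anosov vector field with a $k$-dimensional unstable bundle, for example the suspension of a hyperbolic toral automorphism. After rescaling $f$, the map $D\varphi\oplus I$ sends a cone field around this bundle strictly into itself and expands its vectors by a factor greater than $2$. For small $\varepsilon$, the same holds for $D\Psi$.

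Enlarge the cones to the ambient space by allowing a normal component that is a small multiple of the tangential one. Since normal vectors are contracted, an iterate of $G$ strictly preserves and expands the enlarged cones. This is an open condition. It therefore holds on a forward-invariant neighborhood of $\Lambda$, for all nearby data and step-sizes. ∎

### 4.5 Predicting divergence

The reductions above are efficient enough to run a computation inside the training dynamics. Its result can then decide whether training blows up.

**Theorem 10 (Divergence is PSPACE-hard).** *Fix a rational $\eta\in(1,1.02]$. The following promise problem is PSPACE-hard under polynomial-time many-one reductions.*

- *Input: $X,Y\in\mathbb Q^{d\times d}$ and $\theta_0\in\mathbb Q^{2d}$, written in binary.*
- *Promise: gradient descent with step-size $\eta$ on $\frac12\|uv^TX-Y\|_F^2$, started at $\theta_0$, either converges to a linearly stable orbit of period two or diverges to infinity.*
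- *Question: does it diverge?*

The proof is in the appendix. It makes the Lotka–Volterra system iterate a Boolean circuit while its amplitude slowly decays. One further feature of type $-$ accumulates the output bit. Since $c_{22}>0$, this feature has a threshold: below it the feature dies out, and above it the whole network diverges.

## 5 Extension: Non-linear Networks

Consider the network $x\mapsto u\,\sigma(v^Tx)$ with the summed squared loss.

**Theorem 11.** *Allow more than $d$ samples. If $\sigma$ is the ReLU, then Theorem 8, Corollary 9 and Theorem 10 hold for this network. If $\sigma$ is $C^2$ with $\sigma(0)=0$ and $\sigma'(0)\ne0$, then Theorem 8 and Corollary 9 hold, apart from their assertions about $\eta_E$.*

*Proof.* For the ReLU, replace each sample $(x_i,y_i)$ by the two samples $\pm(x_i,y_i)$. Whatever the sign of $v^Tx_i$, their combined loss is $\frac12|uv^Tx_i-y_i|^2+\frac12|y_i|^2$. The loss therefore equals $L$ plus a constant, and $G$ is unchanged.

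For smooth $\sigma$, replace each sample by $R^2$ copies of $\big(x_i/(R\sigma'(0)),\,y_i/R\big)$, where $R$ is a large integer. The loss becomes
$$\frac12\sum_i\Big|u\,R\,\sigma\Big(\frac{v^Tx_i}{R\sigma'(0)}\Big)-y_i\Big|^2 .$$
As $R\to\infty$, it tends to $L$ in $C^2$ on compact sets. The gradient descent maps converge in $C^1$, and Proposition 1 applies. ∎

## 6 Discussion

Any description of the attractors of gradient descent that covers all datasets must allow for arbitrary smooth dynamics. Unless $\mathrm P=\mathrm{PSPACE}$, no efficiently checkable condition on the data and the initialization characterizes bounded training. Several questions remain.

**What happens for typical data and initializations?** Our datasets are engineered, with many nearly neutral directions. The open sets we construct may be very small, and the realized flow is a slow, weak modulation of the period-two oscillation. We make no claim about how often standard initializations reach these attractors. Our results are also consistent with time-averaged descriptions such as central flows [13].

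**Is convergence hard to predict below $\eta_E$?** Theorem 10 concerns boundedness just above the threshold. We have not shown hardness of convergence to a minimum when stable minima exist.

**Do wide or deep linear networks behave in the same way?** Our construction uses a bottleneck of width one. Additional hidden neurons would create unstable directions at the clock, so filling architectures need a different argument.

## Appendix A: Proof that divergence is PSPACE-hard

Here $c_0$ and $C_0$ denote positive constants depending only on $\eta$ and the fixed number $s$. They may change from line to line. The symbol $\ll$ means smaller by a sufficiently large factor of this kind. A quantity is *moderate* if it is at most $2^{\operatorname{poly}(\text{input length})}$.

### A.1 A route to infinity

**Lemma 12.** *Under (4), every orbit that starts in*
$$\mathcal S=\{0<V\le U,\ \rho_1\le\rho\le\rho_2\}$$
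*satisfies $\rho\to\infty$.*

*Proof.* On $\mathcal D=\{V\ge U,\ \rho\ge m/2\}$ we have $V'\ge U'$ and
$$\rho'\ge\tfrac12\rho\big((m-\rho)^2+\rho^2\big)\ge\tfrac14m^2\rho. \tag{12}$$
So $\mathcal D$ is invariant and its orbits diverge. We show that $\mathcal S$ is mapped into $\mathcal S\cup\mathcal D$. Since $\rho_1>m/3$, the function $\rho(m-\rho)^2$ decreases from $\rho_2$ to $\rho_1$ on $[\rho_1,\rho_2]$.

Suppose $\rho\le m/2$. Then $V'\le U'$, inequality (12) holds again, and $\rho'\le\rho(m-\rho)^2\le\rho_2$. The image lies in $\mathcal S$.

Suppose $\rho>m/2$. Then $\rho'>\rho(m-\rho)^2\ge\rho_1$. Put
$$\phi(\rho)=\frac{2\rho}{(m-\rho)^{-2}+\rho^{-2}} .$$
The identity $\rho=U'(m-\rho)^{-2}+V'\rho^{-2}$ gives $\rho'\le\phi(\rho)$ if $V'\le U'$, and $\rho'\ge\phi(\rho)$ otherwise. With $\rho=\frac m2(1+t)$,
$$\frac{d}{dt}\log\phi=\frac{1-5t}{1-t^2}-\frac{2t}{1+t^2}\ge1-7t\ge0,$$
because $0\le t\le\sqrt{1-4/m^2}<1/7$. Hence
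$$\frac m2<\Big(\frac m2\Big)^3\le\phi(\rho)\le\frac{2\rho_2}{m^2-2}<\rho_2 ,$$
and the image lies in $\mathcal S\cup\mathcal D$.

Finally, suppose an orbit stays in $\mathcal S$. Each step multiplies $UV$ by $\rho^2(m-\rho)^2\ge1$. So $V$ is bounded away from $0$, and $\rho$ accumulates only at $\rho_1$ and $\rho_2$. A limit point then has an orbit in $\mathcal S$ with $\rho\in\{\rho_1,\rho_2\}$ at all times. But for such a point, the inequalities above and $V>0$ give $\rho_1<\rho'<\rho_2$. This is a contradiction. ∎

Divergence is stable under perturbation. Our data satisfy $\Sigma\succeq\frac s2I$ and $\|C\|\le2$. On the open set
$$\mathcal E=\{\min(|u|^2,|v|^2)>10/s\},$$
equation (1) gives $\min(|u'|,|v'|)\ge2\max(|u|,|v|)$. Every orbit that enters $\mathcal E$ therefore diverges.

### A.2 From circuits to Lotka–Volterra systems

We reduce from the following problem. We are given a NAND circuit $\mathcal B:\{0,1\}^\nu\to\{0,1\}^\nu$ and a string $\beta$. The first bit of $\mathcal B^j(\beta)$ is promised to have the same value $\mathsf a$ for all $j\ge2^\nu$, and we must find $\mathsf a$. This is PSPACE-hard: let $\mathcal B$ be the transition function of a halting space-bounded machine, with the first bit recording acceptance. Put $\Theta=1000\cdot2^\nu$.

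**Lemma 13 (Robust simulation, after [20, 21]).** *One can construct in polynomial time a polynomial vector field $F$ of bounded degree, a point $p^0$, and $\varepsilon_0>0$ with $1/\varepsilon_0$ moderate, such that the following holds. If $p(0)=p^0$ and $|dp/d\sigma-F(p)|\le\varepsilon_0$ on an initial part of $[0,\Theta]$, then on that interval all coordinates of $p$ lie in $[0.9,3.1]$, and*
$$|p_1(\sigma)-2-\mathsf a|\le0.1\qquad\text{for }\sigma\ge7\cdot2^\nu .$$

*Proof.* We describe the variables $p_i-2$. Two of them form a harmonic oscillator that generates $\sin\sigma$ up to $O(\Theta\varepsilon_0)$. The others are a register $q$ started at $\beta$, a buffer $\tilde q$ started at $0$, and one variable $g$, started at $0$, for each gate. The first variable is $q_1$.

The polynomial $\psi(t)=3t^2-2t^3$ maps $[-\frac14,\frac54]$ into $[0,1]$. It reduces a distance of at most $0.1$ from a bit to at most $0.032$. For a gate with inputs $g_1,g_2$, which are gates or entries of $q$, set
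$$\dot g=R\big(1-\psi(g_1)\psi(g_2)-g\big),$$
where $R$ is ten times the number of gates. For the buffer and the register, set
$$\dot{\tilde q}=2^{l}\Big(\frac{1+\sin\sigma}2\Big)^{2l}\big(\psi(g_{\rm out})-\tilde q\big),\qquad \dot q=2^{l}\Big(\frac{1-\sin\sigma}2\Big)^{2l}\big(\psi(\tilde q)-q\big).$$
Here $l$ is a large absolute integer. Each of these two rates is at most $2^{-l}$ on one half-period. Its integral over the last three quarters of the other half-period tends to infinity with $l$.

Every gate, buffer and register variable relaxes toward a target in $[0,1]$, so it stays within $O(\Theta\varepsilon_0)$ of that interval. Take $\Theta\varepsilon_0$ sufficiently small, and suppose that $q$ is within $0.05$ of $\mathcal B^j(\beta)$ at time $2\pi j$.

In the first half-period, $q$ moves by at most $0.01$. By induction over the gates, all of them are within $0.07$ of their correct values from time $2\pi j+\pi/4$ until the end of the half-period. So $\tilde q$ ends within $0.05$ of $\mathcal B^{j+1}(\beta)$.

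In the second half-period, $\tilde q$ moves by at most $0.01$, and $q$ ends within $0.05$ of $\mathcal B^{j+1}(\beta)$. An entry of $q$ whose bit does not change stays within $0.1$ of that bit throughout. ∎

Following [17], write
$$F_i(p)/p_i=\sum_{l=1}^kB_{il}\,p^{\omega_l},$$
where the $p^{\omega_l}$ are Laurent monomials of bounded degree and $p^{\omega_1}=p_1$. The number $k$ is polynomial in the input length. In (9), take
$$M_{jl}=\sum_i(\omega_j)_iB_{il},\qquad r_j=-1/\Theta .$$
Suppose a continuous positive curve $I(t)$ satisfies, for all $j$ and $t$,
$$\Big|\log I_j(t)-\omega_j\cdot\log p^0-\int_0^t\Big(r_j+\sum_lM_{jl}I_l\Big)\Big|\le\varepsilon_1. \tag{13}$$
Define $p$ by $\log p_i(t)=\log p_i^0+\int_0^t\sum_lB_{il}I_l$. Then
$$I_j=e^{-t/\Theta}\,p^{\omega_j}\,e^{O(\varepsilon_1)} .$$
In the time $\sigma=\Theta(1-e^{-t/\Theta})$, the curve $p$ satisfies the hypothesis of Lemma 13, for a suitable $\varepsilon_1$ with $1/\varepsilon_1$ moderate. Hence
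$$c_0\le e^{t/\Theta}I_j(t)\le C_0. \tag{14}$$
Choose the weights $\lambda_1=1$ and $\lambda_j=c_0/k$ for $j>1$, with $c_0$ small. Since $e^{-t/\Theta}dt=d\sigma$, for every $t_1\ge10\Theta$ we get
$$\Big|\frac1\Theta\sum_j\lambda_j\int_0^{t_1}I_j\,dt-2-\mathsf a\Big|\le0.2. \tag{15}$$

### A.3 The instance

Take $P$ and $Q$ from Proposition 6, the matrix $A$ from (10), and the dataset (2). We call its added features the *processor*. Append one uncorrelated *exit feature* of type $-$, with its covariance changed to $1-\mu$. Since $g_{--}=1$, its multiplier is $1-\mu+O(\mu^2)$. Denote its neutral coordinate by $\mathsf e$, and let $\vartheta$ be the ratio of its contracting coordinate to $\mathsf e$. Put
$$\chi=(c_{21}+c_{22})\frac{Q\Theta}K,\qquad \gamma=\frac{\delta\tau}{4\Theta},\qquad \Gamma=C_0\|\iota\|^3 .$$
Choose the parameters in the following order.

1. Take $K$ so large that $\chi\le1$ and that, under (14), the $O(1/K)$ term of Proposition 6 contributes less than $\varepsilon_1/4$ to (13).
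2. Take $t_1\ge10\Theta$, with $e^{t_1/\Theta}$ moderate, such that $\Gamma^3\Theta k\|P\|e^{-t_1/\Theta}\ll\chi$.
3. Take $\tau$, then $\delta$, then $\mu$ sufficiently small.

Start from
$$\zeta=0,\qquad n=\tilde n=0,\qquad \vartheta=0,\qquad w_j=\sqrt{(p^0)^{\omega_j}},\qquad \mathsf e=\sqrt{\mu/c_{22}}\;e^{-5\chi/2}.$$

The constants in (3) do not depend on the dimension. As a result, every smallness condition below bounds a parameter by a fixed inverse power of moderate quantities chosen earlier. These include $4^k$, $\|P\|$, $\Theta$, $K$ and $e^{t_1/\Theta}$. All parameters can therefore be taken with polynomially many digits.

The numbers in Lemma 4 and the $c_{ij}$ are fixed algebraic numbers. The matrices whose square roots we need have moderate condition numbers. So $X$, $Y$ and $\theta_0$ can be computed to accuracy $\mu^{10}$ in polynomial time. We round the clock, processor and exit blocks separately, and the clock data are exact. The rounding errors are absorbed in the remainders below.

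### A.4 The computation phase

This phase lasts $\lceil t_1/(\delta\tau)\rceil$ double steps, each of which advances the time $t$ by $\delta\tau$. In this subsection, implied constants are moderate and independent of $\tau$, $\delta$ and $\mu$.

We work up to the first time at which $I_j=|w_j|^2$ violates (14) by a factor of $2$, or $\mathsf e^2>\delta^2$. By (7), $\hat n=O(\sqrt\delta)$. The piecewise linear interpolation of $\hat\xi$ therefore solves (8) with an error $O(\sqrt\delta)$. For $\delta$ small in terms of $\tau$, equation (11) gives $\tilde n=O(\tau)$ and
$$\frac{dw}{dt}=\tau^{-1}\Omega w+g(w)+O(\tau).$$

Let $H$ be a function with rotational average $\bar H$, and put
$$\Phi(w)=\frac1{2\pi}\int_0^{2\pi}t\,(H-\bar H)(e^{t\Omega}w)\,dt .$$
Then $D\Phi(w)\,\Omega w=H-\bar H$. Integrating $\tau\frac{d}{dt}\Phi(w)$ shows that $\int(H-\bar H)\,dt=O(\tau)$ whenever $H$ has moderate $C^1$ norm on the region considered.

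Apply this to $H=2\operatorname{Re}(g_j/w_j)$. By Proposition 6, we obtain (13), and hence (14) and (15).

The exit feature obeys its own linear recursion, driven by $a$ and $b$. The expansion in the proof of Proposition 5 gives $\vartheta=O(\delta)$ and
$$\log(\mathsf e''/\mathsf e)=\delta\big(c_{21}|\hat y|^2+c_{22}|\hat x|^2+O(\sqrt\delta)\big).$$
Now apply the averaging estimate to $P(w)$ and to $w^TJw$, whose average is zero. Over the whole phase, $\log\mathsf e$ increases by
$$(c_{21}+c_{22})\frac QK\sum_j\lambda_j\int_0^{t_1}I_j\,dt+O\big(\tau+\sqrt\delta/\tau\big).$$
The same estimate holds at intermediate times. So neither stopping condition occurs.

Put $E=\mathsf e^2$, and let $Z=|z|^2$ be the squared norm of the processor coordinates. Restart the count of double steps at the end of this phase. By (15) and the choice of $t_1$,
$$\log\frac{c_{22}E_0}\mu\in\begin{cases}[-3\chi/2,\,-\chi/2]&\text{if }\mathsf a=0,\\ [\chi/2,\,3\chi/2]&\text{if }\mathsf a=1,\end{cases}\qquad\quad \frac{\Gamma^3Z_0}\gamma\ll\chi. \tag{16}$$

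### A.5 The decision phase

**The processor.** Let $\mathcal M$ be the two-step matrix of the processor when it is driven by the exact clock. It acts by
$$\xi''=(I+\delta A)\xi+O(\delta|n|+\delta^2|\xi|),\qquad n''=Sn+O(\delta|z|),$$
with moderate constants. By (10), for small $\delta$ it contracts the norm
$$|\iota^+\xi|+|(I-\iota\iota^+)\xi|+\sqrt\delta\,|n|$$
by a factor $1-\gamma$. Inserting this bound into the recursion for $n$ removes the weight $\sqrt\delta$, and gives $\|\mathcal M^j\|\le\Gamma(1-\gamma)^j$.

Let $\epsilon_l$ be the deviation of $a$ and $b$ from their clock values during double step $l$. The discrete Gronwall inequality yields
$$|z_j|\le\Gamma|z_0|\exp\Big(-\gamma j+C_0\Gamma\sum_{l<j}\epsilon_l\Big). \tag{17}$$

**The exit feature.** From here on, implied constants depend only on $\eta$ and $s$. Treat the processor as an $O(Z)$ perturbation of $a$ and $b$, and define $\zeta$ using the exit feature alone. With $\varrho=\mu+E+|\zeta|+Z$, the expansion behind (3) gives
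$$\zeta''=S_0\zeta+O(\varrho^2+E|\vartheta|+Z),\qquad \vartheta''=(3-2\eta)\vartheta+O(\varrho),$$
$$\log(E''/E)=2(c_{22}E-\mu)+O(|\zeta|+\vartheta^2+\varrho^2+Z).$$
Put $D=|\zeta|+C_1\vartheta^2$, with a large constant $C_1$. As long as all these quantities are small, there is $\lambda<1$ such that
$$D''\le\lambda D+C_0(\mu^2+E^2+Z),\qquad \epsilon\le C_0(E+D+Z). \tag{18}$$
Initially, $\Gamma D_0\ll\chi$ by the choice of $\delta$.

Fix a small constant $E_*$ depending only on $\eta$ and $s$. We prove by induction, up to the first time that $E_j\ge E_*$, that
$$Z_j\le9\Gamma^2Z_0e^{-\gamma j}. \tag{19}$$
Assume (19) before time $j$. By (16), $\Gamma\big(D_0+\sum_{l<j}Z_l\big)\ll\chi$. Summing (18) gives
$$\Big|\log\frac{E_j}{E_0}-2\sum_{l<j}(c_{22}E_l-\mu)\Big|\le C_0\sum_{l<j}(\mu^2+E_l^2)+\frac\chi4. \tag{20}$$
By (17) and (18), inequality (19) holds at time $j$ as soon as
$$\Gamma\sum_{l<j}(E_l+\mu^2)\ll\gamma j. \tag{21}$$
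We verify this in each case.

**Case $\mathsf a=0$.** Take $\mu\ll\chi$. From (16) and (20), induction gives
$$c_{22}E_j\le\mu\exp(-\chi/4-c_0\chi\mu j).$$
Then (21) holds if $\mu\ll\gamma/\Gamma$. Thus $E_j$, $Z_j$ and $D_j$ tend to zero, and gradient descent converges to the clock. All multipliers of this orbit lie inside the unit circle.

**Case $\mathsf a=1$.** Now (16) and (20) give, by induction,
$$\log\frac{c_{22}E_j}\mu\ge\frac\chi4+c_0\chi\sum_{l<j}E_l .$$
Here we used that $2(c_{22}E-\mu)-C_0(\mu^2+E^2)\ge c_0\chi E$ whenever $\mu e^{\chi/4}\le c_{22}E\le c_{22}E_*$ and $\mu\ll\chi$. It follows that
$$\sum_{l<j}E_l\le C_0\chi^{-1}\log(1/\mu).$$
The upper bound in (20) also shows that $E_l\le C_0\mu$ for $l\le c_0/\mu$. The second estimate gives (21) for $j\le c_0/\mu$, and the first gives it for larger $j$, provided that
$$\mu\log(1/\mu)\ll\gamma\chi/\Gamma .$$
So $E_j$ first reaches $E_*$ at a finite time $j_*\ge c_0/\mu$, and $E_{j_*}\le2E_*$. By (19), $Z_j\le\mu$ for $j_*/2\le j\le j_*$. By (18), $D_{j_*}=O(E_*^2)$.

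When $\mu=0$ and the processor is absent, the plane $\Pi$ is invariant. It is transversally contracted near the clock, where both transverse multipliers equal $3-2\eta$. The distance of the clock and exit features from $\Pi$ therefore satisfies $\operatorname{dist}''\le\lambda\operatorname{dist}+O(\mu+Z)$. At time $j_*$ it is $O(\mu)$.

By (5), the nearest point of $\Pi$ has $V$ comparable to $E_*$ and
$$\rho=\rho_1+mV/\Delta+O(E_*^2).$$
For small $E_*$, this point lies in a compact subset of $\mathcal S$ that depends only on $\eta$ and $s$. By Lemma 12 and compactness, the unperturbed orbits from this subset enter $\mathcal E$ within a bounded number of steps, with a uniform margin.

The actual state is $O(\sqrt\mu)$-close to such a point. On bounded sets, the actual map is $O(\delta\|A\|+\mu)$-close to the unperturbed one, with Lipschitz constants independent of $d$. Hence the actual orbit also enters $\mathcal E$, and it diverges.

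Gradient descent thus diverges if $\mathsf a=1$ and converges to a linearly stable orbit of period two if $\mathsf a=0$. This proves Theorem 10. ∎
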